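# Recovering Heterogeneous Beliefs from Excess Demand in a Capital Asset Pricing Model with Margin Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a frictionless mean-variance market, excess demand reveals only a consensus belief. We ask what it reveals when short sellers post margin and forgo a positive rate of interest. Investors trade $J\ge 2$ risky assets and fall into finitely many classes. Each class has a margin schedule, a finitely supported distribution of covariance beliefs and, independently of it, an arbitrary distribution of payoff forecasts with compact support in the open positive orthant. For known margins and covariance distributions, we prove that aggregate excess demand always determines the joint forecast distribution of every class if and only if two conditions hold: each class contains a covariance matrix with a connected correlation graph, and the margin schedules pass an explicit rank test. For distinct flat margin rates, the test says that there are at most $J$ classes. Under these conditions, recovery from a bounded price range containing the no-trade regions is Hölder stable and can be carried out by linear programming. We also give sufficient conditions for recovery when covariances and margins are unknown. The proofs rest on an identity linking the solution of a sign-constrained quadratic program to the spanning-tree polynomial of its matrix.

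**Key words:** Finance; Heterogeneous beliefs; Margin requirement; Identification; Matrix-tree theorem.

## 1 Introduction

Disagreement leaves little trace in the classical capital asset pricing model (CAPM). Lintner (1969) showed that mean-variance investors with different beliefs trade, in aggregate, like one investor with a consensus belief. Restrictions on short sales break this aggregation, so that the dispersion of opinion affects prices (Miller (1977); Jarrow (1980)). Ma et al. (2018) model the restriction as a margin requirement that may vary across investors and assets. For that model, Tong et al. (2017) show that individual demand is piecewise linear and vanishes on a box of prices. They also give conditions under which a tâtonnement procedure finds the equilibrium. Their price update uses only aggregate excess demand, which suggests the inverse question: how much of the investors' private beliefs does this function disclose?

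Several strands of work address related inverse problems. Chiappori et al. (2004) recover preferences from equilibrium prices when individual endowments are observed and varied. Kubler and Polemarchakis (2017) recover beliefs from an individual's asset demand. Henkin and Shananin (1990) recover a distribution of Leontief technologies from aggregate profits. Sandomirskiy and Ushchev (2024) study when market demand identifies a distribution of homothetic preferences, with linear and Leontief preferences over two goods as examples. Rodrigues (2026) observes that corner solutions make aggregate linear demand depend on the whole distribution of tastes.

The closest identification result that we know is due to Allen and Rehbeck (2020). In a general latent utility model, they identify the moments of random *slopes* from mean demand, under a nonvanishing-derivative condition that requires the goods to be related. They leave aside the distribution of random *intercepts*. As they note, Dunker et al. (2017) identify intercepts in a bundle model from data on how often goods are chosen together. Payoff forecasts are random intercepts, and we observe neither joint holdings nor short interest.

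In this paper, we determine exactly when net aggregate demand recovers the forecast distributions of given investor classes. Forecasts are bounded and bounded away from zero. Within a class, they are independent of covariance beliefs, which take finitely many values. Theorem 1 shows that two conditions are together necessary and sufficient. First, each class must contain a covariance matrix that links all assets through chains of nonzero correlations. Second, the margin schedules must pass a rank test. When both hold, the full joint distribution of forecasts is recovered class by class, with an error bound that does not involve the number of investors.

Theorem 2 treats unknown margins and covariances. One consequence concerns finite markets with a common margin schedule and arbitrary investor-specific covariance matrices with connected correlation graphs. Among such markets, excess demand determines the schedule and every forecast vector that is held.

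The main tool is Proposition 1. It shows that an explicit differential operator reduces the solution map of a sign-constrained quadratic program to derivatives of a point mass, with coefficients that enumerate spanning trees. The polynomial that appears goes back to Cayley and is studied by Cherkashin et al. (2023). To our knowledge, its role in quadratic programming and the identification criterion are new.

Section 2 sets out the model, and Section 3 gives a recovery algorithm. Section 4 proves the identification results and the convergence of the algorithm. Section 5 works through examples, and Section 6 concludes.

## 2 A CAPM Model with Margin Classes

There are $J$ risky assets with price vector $P$ and a riskless asset with known interest rate $r$. Investor $k$ has risk aversion $\alpha^k>0$, a forecast $\mu^k$ of expected payoffs, a covariance belief $\Sigma^k$, and margin rates $m^k=(m^k_1,\dots,m^k_J)$. Neither the margin nor the proceeds of a short sale earn interest. Put

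$$q=(1+r)P,\qquad \theta_j=\frac{1-rm_j}{1+r}.$$

We refer to $q$ as the price. By equation (7) of Tong et al. (2017), investor $k$ holds $\phi(\mu^k,\Sigma^k,m^k;q)/\alpha^k$, where

$$\phi(\mu,\Sigma,m;q)=\arg\min_{y\in\mathbb R^J}\Big\{\tfrac12y^\top\Sigma y-\mu^\top y+\sum_j q_j(y_j^+-\theta_jy_j^-)\Big\}\tag{1}$$

and $y_j^\pm=\max\{\pm y_j,0\}$. By their Lemma 3, this position is zero exactly when $q$ lies in the *no-trade box* $\prod_j[\mu_j,\mu_j/\theta_j]$.

We group investors into classes $c=1,\dots,C$. Class $c$ has a margin vector $m^c$, a probability distribution $\pi^c$ of covariance matrices, and a finite nonnegative *forecast measure* $\nu^c$. The measure $\nu^c$ assigns to a set of forecasts the total risk tolerance $1/\alpha$ of the class members who hold them. With supply $N\in\mathbb R^J$, excess demand is

$$Z(q)=\sum_{c=1}^C\iint\phi(\mu,\Sigma,m^c;q)\,d\pi^c(\Sigma)\,d\nu^c(\mu)-N.\tag{2}$$

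Every finite market has this form: group the investors by $(m^k,\Sigma^k)$ and let $\nu^c=\sum_{k\in c}\delta_{\mu^k}/\alpha^k$. The price $q$ clears the market exactly when an outside trader sells $Z(q)$. Observing $Z$ therefore amounts to observing how the set of equilibrium prices depends on outside orders.

**Assumptions**

**A1.** $J\ge2$, $r>0$, and $0\le m^c_j<1/r$ for all $c,j$. Hence $0<\theta^c_j<1$.

**A2.** Each $\pi^c$ is supported on finitely many symmetric positive definite matrices.

**A3.** The forecast measures are supported in a compact set $X\subset(0,\infty)^J$.

**A4.** $Z$ is observed on a compact set $\Theta\subset(0,\infty)^J$ whose interior contains $\prod_j[\mu_j,\mu_j/\theta^c_j]$ for all $\mu\in X$ and all $c$.

The condition $r>0$ is essential. At $r=0$, margin is costless, $Z$ is affine, and Lintner's aggregation applies.

**Definition 1.** A matrix $\Sigma=(\sigma_{jl})$ is *connected* if the graph on $\{1,\dots,J\}$ joining $j\ne l$ whenever $\sigma_{jl}\neq0$ is connected. Class $c$ is *connected* if some matrix in the support of $\pi^c$ is connected.

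**Definition 2.** Margin vectors $m^1,\dots,m^C$ are *separating* if there are numbers $\ell_1,\dots,\ell_J$ such that the $J\times C$ matrix with entries $\mathbf 1\{m^c_j=\ell_j\}$ has rank $C$.

We compare measures in the bounded Lipschitz distance

$$d(\nu,\tilde\nu)=\sup\Big\{\int f\,d(\nu-\tilde\nu):\ |f|\le1,\ f\text{ is 1-Lipschitz on }\mathbb R^J\Big\}.$$

## 3 The Algorithm

Suppose that the $m^c$ and $\pi^c$ are known, together with a bound $W$ on the mass of each $\nu^c$. Expression (2) is linear in the unknowns $(\nu^1,\dots,\nu^C,N)$, so they can be fitted by a linear program.

**Algorithm 1. Recovering forecasts from excess demand**

**Step 0:** Fix $\varepsilon\in(0,1]$. Choose $\varepsilon$-nets $X_\varepsilon\subset X$ and $\Theta_\varepsilon\subset\Theta$, each with $O(\varepsilon^{-J})$ points.

**Step 1:** Observe $Z(q)$ at each $q\in\Theta_\varepsilon$, with error at most $\varepsilon$.

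**Step 2:** Solve (1) for all $\mu\in X_\varepsilon$, $q\in\Theta_\varepsilon$, classes $c$, and $\Sigma\in\operatorname{supp}\pi^c$.

**Step 3:** Return a supply vector and nonnegative measures on $X_\varepsilon$, each of mass at most $W$, that minimize the largest absolute difference between the components of (2) and the observations.

A good fit always exists. The issue is whether a good fit forces the returned measures to be close to the true ones.

## 4 Identification and Convergence Analysis

Assumptions A1 and A2 are in force throughout. Products and quotients of vectors are taken componentwise, and derivatives are distributional. For a compactly supported distribution $v$, let $\hat v(\xi)=\langle v,e^{-\xi^\top x}\rangle$. This entire function determines $v$, and $p(\partial)v$ has transform $p\hat v$ for every polynomial $p$. In particular, if $p\ne0$ then $p(\partial)$ is injective on compactly supported distributions.

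We first split demand into pieces that depend on prices and forecasts only through a difference. For $s\in\{-1,0,1\}^J$, let

$$z^s_\Sigma(x)=\arg\min\big\{\tfrac12y^\top\Sigma y+x^\top y:\ y_j\in s_j\cdot[0,\infty)\text{ for all }j\big\}.$$

This is the projection of $-\Sigma^{-1}x$ onto a convex cone in the $\Sigma$-norm, so it is Lipschitz. It does not depend on $x_j$ if $s_j=0$. Let $n(s)$ be the number of zeros in $s$, and let $[s]=s_1\cdots s_J$. Put $t^s_j=\theta_j$ if $s_j=-1$, and $t^s_j=1$ otherwise. For class $c$ we write $t^{c,s}$.

The following argument is the one that gives the additivity of metric projections in convex geometry (Schneider (2014)).

**Lemma 1.** *For $q\in(0,\infty)^J$,*

$$\phi(\mu,\Sigma,m;q)=\sum_{s\in\{-1,0,1\}^J}(-1)^{n(s)}z^s_\Sigma(t^sq-\mu).\tag{3}$$

*Proof.* Consider a lower semicontinuous, strongly convex function that is finite at $0$. Let $y^*,y^{\ge},y^{\le},y^{=}$ be its minimizers over $\mathbb R^J$, $\{y_j\ge0\}$, $\{y_j\le0\}$ and $\{y_j=0\}$.

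If $y^*_j\ge0$, then $y^\ge=y^*$. Also $y^\le_j=0$, since otherwise $y^\le$ would be a second local minimizer. Hence $y^\le=y^=$. The case $y_j^*\le0$ is symmetric, so in both cases $y^*=y^\ge+y^\le-y^=$.

Apply this to (1) for $j=1,\dots,J$ in turn, absorbing earlier constraints into the function. On the cone indexed by $s$, the objective equals $\frac12y^\top\Sigma y+(t^sq-\mu)^\top y$. ∎

Thus $\phi$ is Lipschitz in $(\mu,q)$. We use (3) to extend $Z$ to all $q\in\mathbb R^J$.

Define the polynomials

$$E_\Sigma(\xi)=\prod_{j=1}^J\xi_j(\Sigma\xi)_j,\qquad T_\Sigma(\xi)=\sum_\tau\prod_{\{j,l\}\in\tau}\sigma_{jl}\prod_{j=1}^J\xi_j^{\deg_\tau(j)-1},$$

where $\tau$ runs over all trees with vertex set $\{1,\dots,J\}$.

We use the weighted matrix-tree theorem (Stanley (1998), Theorem 3.1). It states that if a symmetric $J\times J$ matrix has off-diagonal entries $-w_{jl}$ and zero row sums, then every principal minor of order $J-1$ equals $\sum_\tau\prod_{\{j,l\}\in\tau}w_{jl}$.

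**Proposition 1.** *For every positive definite $\Sigma$, every $s\in\{-1,0,1\}^J$ and every asset $i$,*

$$E_\Sigma(\partial)\,z^s_{\Sigma,i}=[s]\,\partial_iT_\Sigma(\partial)\,\delta_0.\tag{4}$$

*Proof.* If some $s_j=0$, both sides vanish, because $E_\Sigma(\partial)$ contains the factor $\partial_j$.

Next let $s=(1,\dots,1)$ and write $z=z^s_\Sigma$. The optimality conditions are

$$x=w-\Sigma z,\qquad w,z\ge0,\qquad w^\top z=0.$$

For $I\subseteq\{1,\dots,J\}$, let $\mathcal K_I$ be the cone generated by $-\Sigma e_l$ for $l\in I$ and by $e_l$ for $l\notin I$. These are the complementary cones of Cottle et al. (1992). The generator matrix of $\mathcal K_I$ has absolute determinant $\det\Sigma_I>0$, where $\Sigma_I$ is the principal submatrix and $\det\Sigma_\emptyset=1$. The cones cover $\mathbb R^J$. Their interiors are disjoint, since $z$ has support exactly $I$ in the interior of $\mathcal K_I$.

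Inside $\mathcal K_I$, a move in direction $-\Sigma e_i$ raises $z_i$ at unit rate if $i\in I$, and leaves it at zero otherwise. As $z$ is Lipschitz, this gives

$$(\Sigma\partial)_iz_i=-1+\sum_{I\not\ni i}\mathbf 1_{\mathcal K_I}.\tag{5}$$

Differentiating $\mathbf 1_{\mathcal K_I}$ once along each generator yields $(\det\Sigma_I)\delta_0$, by a linear change of variables from the orthant. Now apply $\prod_l\partial_l\prod_{l\ne i}(\Sigma\partial)_l$ to (5). We obtain $E_\Sigma(\partial)z_i=d_i(\partial)\delta_0$, where, with $\eta=\Sigma\xi$,

$$d_i(\xi)=\sum_{I\not\ni i}(-1)^{|I|}\det\Sigma_I\prod_{l\in I}\xi_l\prod_{l\notin I\cup\{i\}}\eta_l=\det\big(\operatorname{diag}(\eta)-\Sigma\operatorname{diag}(\xi)\big)_{-i}.$$

The subscript $-i$ deletes row and column $i$.

Multiply row $l$ of $\operatorname{diag}(\eta)-\Sigma\operatorname{diag}(\xi)$ by $\xi_l$, for every $l$. The resulting matrix is symmetric, with off-diagonal entries $-\sigma_{jl}\xi_j\xi_l$ and zero row sums. The matrix-tree theorem gives $d_i\prod_{l\ne i}\xi_l=T_\Sigma\prod_l\xi_l$, that is,

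$$\det\big(\operatorname{diag}(\eta)-\Sigma\operatorname{diag}(\xi)\big)_{-i}=\xi_iT_\Sigma(\xi).\tag{6}$$

This proves (4) for $s=(1,\dots,1)$.

For any other $s\in\{-1,1\}^J$, put $S=\operatorname{diag}(s)$ and $\Sigma'=S\Sigma S$. Then

$$z^s_\Sigma(x)=Sz^{(1,\dots,1)}_{\Sigma'}(Sx),\qquad E_{\Sigma'}(S\xi)=E_\Sigma(\xi),\qquad T_{\Sigma'}(S\xi)=[s]T_\Sigma(\xi).$$

The substitution $x\mapsto Sx$ now gives (4). ∎

Intuitively, (4) says that aggregation filters the forecast measure through the rational function

$$\rho_\Sigma=T_\Sigma/E_\Sigma,$$

which is homogeneous of degree $-(J+2)$. For a class, the filter is $\rho^c=\int\rho_\Sigma\,d\pi^c(\Sigma)$. Correlations can have either sign, so one might expect different covariance beliefs to cancel in this average. The next lemma rules out complete cancellation.

**Lemma 2.** *A finite sum $\sum_na_n\rho_{\Sigma_n}$ with all $a_n>0$ is nonzero if and only if some $\Sigma_n$ is connected.*

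*Proof.* A disconnected graph has no spanning tree, so $\rho_\Sigma=0$ for disconnected $\Sigma$.

Suppose that $\Sigma_1$ is connected. Number the assets so that every $l\ge2$ has a neighbor of smaller index in its graph. Put $\xi_l=\lambda^{l-1}$ and let $\lambda\downarrow0$.

For any positive definite $\Sigma$, let $j(l)\le l$ be the least $j$ with $\sigma_{lj}\neq0$. Then $\eta_l\sim\sigma_{l,j(l)}\xi_{j(l)}$. Hence $\Pi=\operatorname{diag}(\eta)^{-1}\Sigma\operatorname{diag}(\xi)$ tends to the lower triangular matrix with ones at the positions $(l,j(l))$ and zeros elsewhere. By (6),

$$\rho_\Sigma(\xi)\prod_l\xi_l=\frac{\det(\mathrm{Id}-\Pi)_{-1}}{\xi_1\eta_1}\longrightarrow\frac1{\sigma_{11}}\prod_{l\ge2}\mathbf 1\{j(l)<l\}.$$

The limit is nonnegative for every $\Sigma_n$ and positive for $\Sigma_1$. ∎

Margins enter (3) by rescaling prices. For $t\in(0,\infty)^J$, define the dilation $(U_tf)(x)=f(tx)$ and extend it to distributions. On meromorphic functions of $\xi$, define $(U_tH)(\xi)=H(\xi/t)/\prod_jt_j$. Then

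$$\widehat{U_tv}=U_t\hat v,\qquad p(\partial)U_t=U_t\,p(t\partial),\qquad U_t(pH)=p(\xi/t)\,U_tH,\tag{7}$$

where $p$ is a polynomial, or in the last identity any rational function. Also $\operatorname{supp}U_tv=(\operatorname{supp}v)/t$.

Let $\mathcal R$ be the commutative ring of formal finite real combinations of the $U_t$, with $U_tU_{t'}=U_{tt'}$. Let $U^c_l$ dilate coordinate $l$ alone by $\theta^c_l$. Define a $J\times C$ matrix $M$ over $\mathcal R$ by

$$M_{ic}=\sum_{s\in\{-1,1\}^J}\frac{[s]}{t^{c,s}_i}\,U_{t^{c,s}}=\Big(1-\frac{U^c_i}{\theta^c_i}\Big)\prod_{l\ne i}(1-U^c_l).$$

Column $c$ depends only on $m^c$.

**Lemma 3.** *Let $X$ and $\Theta$ be as in A3 and A4. There is a nonzero polynomial $Q$, depending only on the $m^c$ and $\pi^c$, with the following property. Define $Z$ by (2), with any finite signed measures $\nu^c$ on $X$ and any $N$. Then $u_i=Q(\partial)Z_i$ is supported in the compact set $Y=\bigcup_{c,s}X/t^{c,s}\subset\operatorname{int}\Theta$, and*

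$$\hat u_i=\xi_iQ\sum_cM_{ic}(\rho^c\hat\nu^c).\tag{8}$$

*Proof.* Let $Q$ be the product of $E_\Sigma(\xi/t^{c,s})$ over all $c$, all $\Sigma\in\operatorname{supp}\pi^c$ and all $s\in\{-1,1\}^J$. By Lemma 1,

$$Z_i=\sum_c\int\sum_s(-1)^{n(s)}U_{t^{c,s}}(z^s_{\Sigma,i}*\nu^c)\,d\pi^c(\Sigma)-N_i.\tag{9}$$

Every $\xi_j$ divides $Q$. Hence $Q(\partial)$ annihilates $N_i$ and every term with $n(s)>0$.

For a remaining term, write $t=t^{c,s}$ and $Q(t\xi)=p(\xi)E_\Sigma(\xi)$ with $p$ a polynomial. By (4) and (7),

$$Q(\partial)U_t(z^s_{\Sigma,i}*\nu^c)=[s]\,U_t\big(p(\partial)\partial_iT_\Sigma(\partial)\nu^c\big).$$

This distribution is supported in $X/t$, which consists of corners of no-trade boxes. Its transform is $\xi_iQ\,[s]t_i^{-1}U_t(\rho_\Sigma\hat\nu^c)$. Summing gives (8). ∎

Equation (8) is a system of $J$ equations in $C$ unknowns. The next two lemmas decide when it can be solved.

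**Lemma 4.** *The ring $\mathcal R$ is an integral domain. The matrix $M$ has rank $C$ over its field of fractions if and only if the margin vectors are separating.*

*Proof.* Distinct exponentials are linearly independent. Therefore $U_t\mapsto\prod_jt_j^{\gamma_j}$ embeds $\mathcal R$ in the ring of real analytic functions of $\gamma\in(0,\infty)^J$, which is an integral domain.

Under this embedding, divide column $c$ by the positive function $\prod_l(1-(\theta^c_l)^{\gamma_l})$. Entry $(i,c)$ becomes $f_{\theta^c_i}(\gamma_i)$, where

$$f_\theta(g)=\frac{1-\theta^{g-1}}{1-\theta^g}=1-\Big(\frac1\theta-1\Big)\frac{\theta^g}{1-\theta^g}.$$

The functions $f_\theta$, $0<\theta<1$, are linearly independent. Indeed, letting $g\to\infty$ in a linear relation shows that its coefficients sum to zero. The largest $\theta$ with a nonzero coefficient then dominates what remains, which is a contradiction.

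Row $i$ depends only on $\gamma_i$. By the independence just shown, its values span the same subspace $V_i\subseteq\mathbb R^C$ as the indicator vectors $(\mathbf 1\{m^c_i=\ell\})_c$, $\ell\in\mathbb R$. A $C\times C$ minor is multilinear in its rows. So it vanishes for all $\gamma$ if and only if it vanishes for all choices of rows from the $V_i$. This holds if and only if it vanishes for all choices of indicator vectors. ∎

**Lemma 5.** *Let the margin vectors be separating, and let $X\subset(0,\infty)^J$ be compact. There are $F\in\mathcal R$ and a $C\times J$ matrix $L$ over $\mathcal R$ such that $LM=(1-F)\mathrm{Id}$, and $(X/t)\cap X=\emptyset$ for every $U_t$ occurring in $F$.*

*Proof.* By Lemma 4, $M$ has a nonzero $C\times C$ minor $\Delta$. The corresponding adjugate, padded with zero columns, gives $L_0M=\Delta\,\mathrm{Id}$.

Choose $w\in\mathbb R^J$ so that $w^\top\log t$ takes distinct values on the terms of $\Delta$. The term with the least value is a unit of $\mathcal R$. After dividing by it, we may assume that $\Delta=1-F_0$, where every term of $F_0$ has $w^\top\log t\ge a$ for some $a>0$.

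Take $n$ with $na>\max_{x,x'\in X}w^\top(\log x-\log x')$. Then $L=(1+F_0+\dots+F_0^{n-1})L_0$ and $F=F_0^n$ have the stated properties. ∎

Applying $L$ thus isolates one class, up to dilated copies that lie outside $X$. A cutoff function removes these copies. Below, $\|f\|_{C^n}$ is the largest supremum norm of a derivative of $f$ of order at most $n$.

**Proposition 2.** *Let every class be connected and the margin vectors be separating. Let $X$ and $\Theta$ be as in A3 and A4. There are constants $A$ and $n$ such that*

$$\Big|\int f\,d\nu^c\Big|\le A\,\|f\|_{C^n}\sup_\Theta\|Z\|$$

*for every class $c$, every smooth $f$, all finite signed measures $\nu^1,\dots,\nu^C$ on $X$, and every $N$.*

*Proof.* Lemmas 3 and 5 give

$$\rho^c\hat\nu^c=F(\rho^c\hat\nu^c)+\sum_iL_{ci}\big(\hat u_i/(\xi_iQ)\big).$$

Use (7) to move the rational factors outside the dilations, clear denominators, and invert the transform. The result is an identity with finitely many terms,

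$$p_0(\partial)\nu^c=\sum_{t\text{ in }F}p_t(\partial)U_t\nu^c+\sum_{i,t}p_{i,t}(\partial)U_tu_i.\tag{10}$$

The polynomials do not depend on the measures or on $N$. By Lemma 2, $\rho^c\ne0$, so $p_0\neq0$.

The Malgrange–Ehrenpreis theorem states that every nonzero differential operator with constant coefficients has a fundamental solution (Hörmander (1990), Theorem 7.3.10). Let $G$ be a distribution with $p_0(-\partial)G=\delta_0$. Choose $\chi\in C_c^\infty$ equal to $1$ near $X$, with support disjoint from $X/t$ for every $t$ occurring in $F$. Put

$$\psi=\chi\cdot\big(G*(\chi f)\big).$$

Then $p_0(-\partial)\psi=f$ near $X$. The distribution $G$ has some finite order $n_0$ near the compact set $\operatorname{supp}\chi-\operatorname{supp}\chi$. Hence $\|\psi\|_{C^k}\le A_k\|f\|_{C^{k+n_0}}$ for every $k$.

Pair (10) with $\psi$. The left side gives $\int f\,d\nu^c$, and the first sum on the right gives zero. Therefore $\int f\,d\nu^c=\sum_i\langle u_i,\psi_i\rangle$, where each $\psi_i$ is a fixed finite combination of dilated derivatives of $\psi$.

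Finally, choose $\chi'\in C_c^\infty(\operatorname{int}\Theta)$ equal to $1$ near $Y$. Then

$$\langle u_i,\psi_i\rangle=\int_\Theta Z_i\;Q(-\partial)(\chi'\psi_i)\,dq,$$

and the bound follows. ∎

If either hypothesis fails, some changes in beliefs cannot be seen at any price.

**Proposition 3.** *Suppose that some class is not connected, or that the margin vectors are not separating. Then there are two different tuples of forecast measures, compactly supported in $(0,\infty)^J$, that give the same excess demand at every positive price for the same supply.*

*Proof.* Let $D_c=\prod_{\Sigma\in\operatorname{supp}\pi^c}E_\Sigma$ and $B_c=D_c\rho^c$. Both are polynomials. For $g_c\in C_c^\infty((0,\infty)^J)$, let $\nu^c$ be the signed measure with density $D_c(\partial)g_c$. It is nonzero whenever $g_c\neq0$. With $N=0$, equations (4), (7) and (9) give

$$Z_i=\sum_c\sum_{s\in\{-1,1\}^J}[s]\,U_{t^{c,s}}\partial_iB_c(\partial)g_c=\partial_i\sum_cM_{ic}B_c(\partial)g_c.\tag{11}$$

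It suffices to make (11) vanish with the $g_c$ not all zero. The positive and negative parts of the $\nu^c$ are then the required tuples.

If class $c$ is not connected, then $B_c=0$. Take any $g_c\ne0$ and set the other functions to zero.

Otherwise all $B_c$ are nonzero and the margins are not separating. Lemma 4 gives a nonzero $a\in\mathcal R^C$ with $Ma=0$. Write $a_c=\sum_ta_{c,t}U_t$. Let $R(\xi)$ be the product of $B_c(t\xi)$ over the pairs $(c,t)$ with $a_{c,t}\neq0$. For each such pair, $R_{c,t}(\xi)=R(\xi/t)/B_c(\xi)$ is a nonzero polynomial.

Choose a nonzero $g\in C_c^\infty((0,\infty)^J)$ with support so small that the finitely many functions $U_tg$ have disjoint supports. Put

$$g_c=\sum_ta_{c,t}R_{c,t}(\partial)U_tg.$$

Then $g_c\neq0$ whenever $a_c\ne0$. By (7), $B_c(\partial)g_c=a_cR(\partial)g$. Hence (11) equals $\partial_i(Ma)_iR(\partial)g=0$. ∎

We can now state the main result.

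**Theorem 1.** *Fix $r$, the $m^c$ and the $\pi^c$, subject to A1 and A2. The following are equivalent.*

*(i) Every class is connected and the margin vectors are separating.*

*(ii) For all $X$ and $\Theta$ as in A3 and A4, excess demand on $\Theta$ determines $\nu^1,\dots,\nu^C$ and $N$.*

*(iii) For all such $X$ and $\Theta$ and every $W>0$, there are $A,\beta>0$ such that*

$$\max_c d(\nu^c,\tilde\nu^c)\le A\Big(\sup_\Theta\|Z-\tilde Z\|\Big)^\beta\tag{12}$$

*for any two markets whose forecast measures are supported in $X$ and have masses at most $W$.*

*(iv) Statement (iii) holds for finitely supported forecast measures, with constants independent of the number of atoms.*

*Proof.* Assume (i), and let $\delta=\sup_\Theta\|Z-\tilde Z\|$. Take a 1-Lipschitz $f$ with $|f|\le1$, and mollify it at scale $h\in(0,1]$. The mollified function is within $h$ of $f$ and has $C^n$ norm $O(h^{-n})$. Proposition 2, applied to the differences $\nu^c-\tilde\nu^c$, gives

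$$d(\nu^c,\tilde\nu^c)\le2Wh+A'h^{-n}\delta.$$

For $0<\delta\le1$, take $h=\delta^{1/(n+1)}$. For $\delta=0$, let $h\downarrow0$. For $\delta>1$, use $d\le2W$. This proves (iii) with $\beta=1/(n+1)$.

Statement (iii) implies (ii), since $N$ follows from (2) once the measures are known. Proposition 3 shows that (ii) implies (i).

Clearly (iii) implies (iv). Conversely, move the mass of each measure to the nearest points of an $\varepsilon$-net of $X$. This changes the measures by $O(\varepsilon)$ in the distance $d$. By Lemma 1, it changes excess demand uniformly by $O(\varepsilon)$. Apply (iv) and let $\varepsilon\downarrow0$. ∎

**Corollary 1.** *Under A1–A4 and condition (i), the measures returned by Algorithm 1 are within $O(\varepsilon^\beta)$ of the true forecast measures.*

*Proof.* Moving the true measures to $X_\varepsilon$ gives a feasible point with residual $O(\varepsilon)$. The optimal residual is therefore $O(\varepsilon)$. The true and fitted excess demands have Lipschitz constants bounded independently of $\varepsilon$, so they differ by $O(\varepsilon)$ on all of $\Theta$. Now apply (12). ∎

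The next theorem compares markets whose margins and covariance beliefs may differ, so neither needs to be known in advance.

**Theorem 2.** *Let two markets satisfy A1–A4 with the same $r$, $X$ and $\Theta$, and let their excess demands agree on $\Theta$. Suppose that the distinct margin vectors occurring in the two markets, taken together, are separating.*

*(a) Suppose that, in each market, the classes are connected, have nonzero forecast measures, and have distinct margin vectors. Then the markets have the same margin vectors, and corresponding classes have the same normalized forecast distribution $\nu^c/\nu^c(X)$.*

*(b) Suppose instead that each market has finitely many investors, with arbitrary risk aversions and arbitrary connected covariance matrices. Then the markets have the same set of pairs $(m^k,\mu^k)$.*

*Proof.* For each margin vector $m$, let $H_m$ be the sum of $\rho^c\hat\nu^c$ over the first market's classes with margin $m$, minus the same sum for the second market. Then $H_m=\hat v_m/p$ for a nonzero polynomial $p$ and a distribution $v_m$ supported in $X$.

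Apply Lemma 3 to the difference of the two markets. Each $u_i$ is supported in $\operatorname{int}\Theta$ and vanishes there, so $u_i=0$. Hence $MH=0$, where $M$ now has one column for each distinct margin vector. Lemma 5 gives $H_m=FH_m$. Clearing denominators yields

$$p_0(\partial)v_m=\sum_{t\text{ in }F}p_t(\partial)U_tv_m,\qquad p_0\ne0.$$

The two sides have disjoint supports, so both vanish. Thus $H_m=0$ for every $m$.

(a) By Lemma 2, every class has $\rho^c\hat\nu^c\neq0$. Each margin vector must therefore occur in both markets, and the corresponding classes satisfy $\rho\hat\nu=\tilde\rho\hat{\tilde\nu}$. Replace $\xi$ by $\lambda\xi$, multiply by $\lambda^{J+2}$, and let $\lambda\to0$. Homogeneity gives $\nu(X)\rho=\tilde\nu(X)\tilde\rho$. Dividing the two identities gives $\hat\nu/\nu(X)=\hat{\tilde\nu}/\tilde\nu(X)$.

(b) Let $R_{m,\mu}$ be the sum of $\rho_{\Sigma^k}/\alpha^k$ over the first market's investors with $(m^k,\mu^k)=(m,\mu)$. Define $\tilde R_{m,\mu}$ likewise for the second market. Then

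$$\sum_\mu(R_{m,\mu}-\tilde R_{m,\mu})e^{-\mu^\top\xi}=0.$$

After denominators are cleared, the summands are transforms of distributions supported at distinct points. Hence $R_{m,\mu}=\tilde R_{m,\mu}$ for all $m$ and $\mu$. By Lemma 2, each of these functions is nonzero exactly when the pair $(m,\mu)$ occurs in its market. ∎

## 5 Illustrative Results

### 5.1 The Role of Correlation

Take two assets with unit variances and correlation $\sigma$. Let $r=0.1$ and $m=(0.5,0.5)$, so that $\theta_j=19/22$. Compare two markets, each with two investors of unit risk aversion. The forecasts are $(1.1,1.1)$ and $(1,1)$ in the first market, and $(1.1,1)$ and $(1,1.1)$ in the second.

The markets have the same distribution of opinion about each asset separately. Without frictions their demands agree at all prices. With margins and $\sigma=0$ they still agree, because (1) splits across assets.

Now let $\sigma=1/2$ and $q=(1,1)$. In the first market, one investor buys $(1/15,1/15)$ and the other holds nothing. In the second, each investor buys $1/10$ of one asset. Her marginal valuation of the other asset is $0.95\in[19/22,1]$, so she takes no position in it. Total demand is $(1/10,1/10)$. Demand thus reveals whether the optimists about one asset are also the optimists about the other.

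### 5.2 The Role of Margin Schedules

A single margin vector is always separating. So are any two distinct vectors. To see this, take $\ell_j=m^1_j$ at an asset where they differ, and $\ell_l=m^2_l$ at another asset. The separation hypothesis of Theorem 2 is therefore automatic when each market has one common, unknown margin schedule.

Suppose next that each class pays one flat rate on all assets, and that the rates are distinct. The nonzero indicator rows in Definition 2 are then the unit vectors. The margins are separating if and only if $C\le J$. Thus $J$ assets resolve $J$ connected margin classes, but not $J+1$. Differences in covariance beliefs cannot raise this limit, because $M$ does not involve them.

Having many assets is not enough in general. Let four classes be formed from two binary attributes, and let the margin on each asset depend on only one attribute. Every indicator row is then orthogonal to $(1,-1,-1,1)$. Identification fails for every $J$, even when the four schedules are distinct.

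### 5.3 Explicit Formulas under a Short-Sale Ban

Proposition 1 also applies when short sales are prohibited, as in Jarrow (1980). With a common covariance matrix, $Z=z^{(1,\dots,1)}_\Sigma*\nu-N$, and so

$$E_\Sigma(\partial)Z_i=\partial_iT_\Sigma(\partial)\nu.$$

For $J=2$ we have $T_\Sigma=\sigma_{12}$. If $\sigma_{12}\neq0$, it follows that

$$\nu=\frac1{\sigma_{12}}\,\partial_2(\sigma_{11}\partial_1+\sigma_{12}\partial_2)(\sigma_{12}\partial_1+\sigma_{22}\partial_2)Z_1.$$

Indeed, the two sides have the same derivative in $q_1$, and both vanish for large $q_1$ when $q_2$ is bounded. The joint distribution of forecasts is therefore a third derivative of the demand for one asset. This parallels the recovery of state prices from option prices by Breeden and Litzenberger (1978).

In a single-index model, $\sigma_{jl}=b_jb_l$ for $j\ne l$. Cayley's formula then gives $T_\Sigma(\xi)=b_1\cdots b_J\,(b^\top\xi)^{J-2}$, so $T_\Sigma(\partial)$ is repeated differentiation along the vector of factor loadings.

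## 6 Conclusions

A positive margin cost changes what aggregate demand discloses. Under A1–A4, and for given margins and covariance distributions, excess demand always determines the joint forecast distribution of every class exactly when the classes are connected and the margins are separating. Correlation makes the joint distribution visible, and differences in margins distinguish the classes. Recovery is then Hölder stable. When either condition fails, different populations can have identical demand at all prices.

The results have limits. They require observations over a price range containing the no-trade boxes, so they do not say what a single tâtonnement path reveals. We have not optimized the exponent $\beta$, and the number of observations in Algorithm 1 is exponential in $J$. The extension to continuous distributions of covariance beliefs remains open.
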